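\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pp}{\mathfrak{p}}

\begin{document}
\title{On the Relation Between Linear Index Codes over Fields of
Different Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the optimal length of a linear index code can depend
jointly on the block length and on the characteristic of the field, for
finitely many values of each. Let $\ell_p(n)$ be the least number of
transmissions of a linear code of block length $n$ over some finite field
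of characteristic $p$. For every $M$ and every finite set $P$ of primes,
we characterize the tables $(\ell_p(n))_{p\in P,\,n\le M}$ that occur.
Apart from two degenerate tables, they are exactly those in which each
function $\ell_p(n)-2n$ is positive, nondecreasing and subadditive. No
further condition links different primes.

The main step is a lower bound. For every prime $p$ and all $M$ and $c$,
there is an instance with $\ell_p(n)=2n+1$ for $n\le M$, and with
$\ell_{p'}(n)\ge 2n+c$ for every other prime $p'$ and every $n$. In
particular, a scalar code of length three in one characteristic implies no
bound on the scalar length in any other. The proof uses compactness and
gives no explicit bound on the size of the instance.
\end{abstract}

\section{Introduction}

Network coding \cite{ACLY00} lets the nodes of a network compute on the
data that they relay, and most of the codes that have been studied are
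linear. To specify a linear code one must choose a finite field and a
block length. In general networks both choices affect what can be achieved
\cite{DFZ05,DR16}.

The same is true of the Index Coding problem \cite{BK98,BBJK06}, in which
a server broadcasts to clients, each of which wants one message and
already holds some of the others. A linear code of \emph{block length} $n$
treats every message as $n$ symbols of a field and broadcasts linear
combinations of these symbols. The number of combinations is the
\emph{length} of the code. The code is \emph{scalar} if $n=1$.

For example, take one message for each point of the Fano plane. For every
line and every point off it, introduce a client that wants the message of
that point and holds the three other messages off the line. The
coordinates of the points give a scalar code of length three over $\F_2$.
Any scalar code of length three represents the Fano plane, so none exists
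in odd characteristic. The penalty is small, however, since four
transmissions suffice over every large field. We ask how large it can be.

El Rouayheb, Sprintson and Georghiades \cite{ESG08,ESG10} reduced linear
network coding to linear index coding, and raised the question of how the
optimal rate behaves as a function of the block length and the field.
Their reduction gives instances in which block length two beats block
length one. It also carries over the characteristic-dependent networks of
\cite{DFZ05}. Later work found networks that are linearly solvable
precisely at the multiples of a given block length \cite{DR16,CZ16}, and
networks whose set of usable characteristics changes with the block length
\cite{DR19}. These results decide whether one particular rate is attained.

Large gaps between characteristics are also known. Lubetzky and Stav
\cite{LS09} gave instances with $k$ messages whose scalar length is
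$k^{o(1)}$ in one characteristic and $k^{1-o(1)}$ in another. An
exponential gap between two scalar lengths can be read off from Haviv's
bounds for generalized Kneser graphs \cite{H18}. Blasiak, Kleinberg and
Lubetzky \cite{BKL11} obtained a polynomial gap that holds for all block
lengths. In each of these constructions the shorter code grows with the
gap. At the other extreme, two transmissions per message symbol are
achievable either in every characteristic or in none \cite{BKL10,MCJ12}.
This leaves room for a bound on the length in one characteristic in terms
of the length in another.

\subsection*{Contributions}

First, we show that there is no such bound (Theorem~\ref{th:gap}). Let $q$
be a power of $p$, and replace the Fano plane by the points and lines of a
projective space over $\F_q$ of sufficiently large dimension. The optimal
scalar length is then $3$ in characteristic $p$. In every other
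characteristic it is exactly $q+2$, which is the length obtained by
ignoring the geometry and using vectors in general position. The lower
bound holds for fields of any size. It persists for instances that have,
in characteristic $p$, codes of length $2n+1$ at all block lengths $n$ up
to any given limit.

Second, we use this bound to characterize the optimal lengths for any
finite range of block lengths and any finite set of characteristics, where
the field may be chosen freely within each characteristic
(Lemma~\ref{lem:nec} and Theorem~\ref{th:main}). In this setting the
characterization gives the exact limits of the gaps between linear codes
exhibited in \cite{ESG08}. We also deduce the possible behavior, on a
finite range of block lengths, of the best linear code over all finite
fields, and an analogous characterization for networks.

\section{Model}

\subsection{Index Coding}

We use the model of \cite{ESG08}. An instance $\I$ has a finite nonempty
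set of messages and a set of clients $(x,H)$, where $x$ is the message
wanted and $H\not\ni x$ is the set of messages held. The messages outside
$H\cup\{x\}$ \emph{interfere} at this client. We assume that every message
is wanted by some client, since the others can be discarded. An instance
is \emph{unicast} if every message is wanted by exactly one client. In
that case we write $x'\to x$ when $x'$ interferes at the client that wants
$x$, and this relation determines the instance.

A linear encoder over a field $K$ broadcasts $\sum_x xG_x$, where each
$G_x$ is an $n\times\ell$ matrix. Decodability depends only on the row
spaces of these matrices, which gives the following standard form of the
definition.

\begin{definition}[Linear Index Code]
A linear code over $K$ of block length $n$ and length $\ell$ assigns an
$n$-dimensional subspace $U_x\subseteq K^\ell$ to each message $x$, so
that for every client $(x,H)$,
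\begin{equation}\label{eq:code}
U_x\cap\sum_{x'\notin H\cup\{x\}}U_{x'}=0 .
\end{equation}
\end{definition}

Let $\ell_p(\I,n)$, or simply $\ell_p(n)$, be the least length of such a
code over a finite field of characteristic $p$. This is also the least
length over the algebraic closure $\Fb_p$. In the notation of
\cite{ESG08}, $\ell_p(n)=n\min_e\lambda^*(n,p^e)$.

\begin{definition}
A function $L:\{1,\dots,M\}\to\mathbb{Z}$ is \emph{admissible} if its
\emph{excess} $d(n)=L(n)-2n$ is positive and nondecreasing, and
$d(i+j)\le d(i)+d(j)$ whenever $i+j\le M$.
\end{definition}

The following constraints are elementary. They are the linear counterparts
of Stahl's inequalities for multichromatic numbers \cite{S76}; see also
\cite{GH20}.

\begin{lemma}\label{lem:nec}
Every instance satisfies one of the following:
\begin{enumerate}
\item[(a)] $\ell_p(n)=n$ for all $p$ and $n$;
\item[(b)] $\ell_p(n)=2n$ for all $p$ and $n$;
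\item[(c)] for all $p$ and $M$, the function $\ell_p$ is admissible on
$\{1,\dots,M\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If no message interferes at any client, (a) holds. Otherwise
\eqref{eq:code} gives $\ell_p(n)\ge 2n$. Direct sums of codes show that
$\ell_p$ is subadditive.

Consider a code over $\Fb_p$ of block length $n+1$ and length
$\ell\ge 2n+2$. Choose a hyperplane $Z$ that contains no $U_x$, and put
$U'_x=U_x\cap Z$. Fix a client, and let $J$ be the sum in
\eqref{eq:code}. Either $J=0$, or $J\not\subseteq Z$ and
$\dim J\le \ell-n-1$. In both cases $U'_x+(J\cap Z)$ has dimension at most
$\ell-2$. Some vector of $Z$ lies outside all of these finitely many
subspaces. The images of the $U'_x$ in the quotient of $Z$ by this vector
form a code of block length $n$ and length $\ell-2$. Hence the excess is
nondecreasing.

If (c) fails, it follows that $\ell_p(1)=2$ for some $p$. For lines $U_x$
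in a two-dimensional space, \eqref{eq:code} depends only on which of the
lines are equal. Such a code can be copied over every infinite field, so
(b) holds.
\end{proof}

We use two operations on unicast instances. The \emph{join} of $\I$ and
$\J$ is the disjoint union of their interference relations. Its optimal
length is $\max(\ell_p(\I,n),\ell_p(\J,n))$, because \eqref{eq:code}
places no condition between the two parts. The \emph{product}
$\I\times\J$ has messages $(x,y)$, with $(x',y')\to(x,y)$ if and only if
$x'\to x$ and $y'\to y$. Taking $U_{(x,y)}=U_x$ or $U_{(x,y)}=U_y$ gives
\begin{equation}\label{eq:produp}
\ell_p(\I\times\J,n)\le\min(\ell_p(\I,n),\ell_p(\J,n)).
\end{equation}

\subsection{Ramsey Theory and Field Extensions}

We need two Ramsey theorems. In each, $N'$ is sufficiently large in terms
of the other parameters.
\begin{enumerate}
\item[(R1)] Color the tuples $(X_1,\dots,X_M)$, where $X_i$ is a
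$\kappa_i$-subset of an $N'$-set $S_i$, with $c$ colors. Then there are
$N$-sets $S_i'\subseteq S_i$ such that all tuples with
$X_i\subseteq S_i'$ have the same color \cite{GRS90}.
\item[(R2)] Color the $\kappa$-dimensional subspaces of $\F_q^{N'}$ with
$c$ colors. Then all $\kappa$-dimensional subspaces of some
$N$-dimensional subspace have the same color \cite{GLR72}.
\end{enumerate}

For subfields of a common field, products denote composita. We write
$E_1\perp_k E_2$ if $E_1$ and $E_2$ are \emph{linearly disjoint} over a
common subfield $k$. This means that every family in $E_1$ that is
linearly dependent over $E_2$ is linearly dependent over $k$. An extension
$E/k$ is \emph{regular} if $E\otimes_k k'$ is a domain for every finite
extension $k'/k$. The following facts are in \cite[Ch.~VIII]{L02}.
\begin{enumerate}
\item[(L1)] The relation $E_1\perp_k E_2$ is symmetric and implies
$E_1\cap E_2=k$.
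\item[(L2)] If $E_1\perp_k E_2$ and $k\subseteq D\subseteq E_1$, then
$E_1\perp_D DE_2$.
\item[(L3)] If $E_1/k$ is regular, then $k$ is algebraically closed in
$E_1$. If moreover $E_1$ and $E_2$ are algebraically independent over $k$,
then $E_1\perp_k E_2$.
\end{enumerate}
A \emph{circuit} over a field $D$ is a finite family that is minimally
linearly dependent over $D$. Its linear relation is unique once the first
coefficient is set to $1$, and we call the resulting coefficients the
\emph{coefficients of the circuit}. The definition of linear disjointness
gives one more fact.
\begin{enumerate}
\item[(L4)] If $E_1\perp_k E_2$, a family in $E_1$ is a circuit over $k$
if and only if it is a circuit over $E_2$, and the coefficients agree.
\end{enumerate}

\section{Main Result}

Cases (a) and (b) of Lemma~\ref{lem:nec} occur for one and for two
messages without side information. Our main theorem shows that every
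finite table allowed by case (c) occurs as well.

\begin{theorem}\label{th:main}
Let $P$ be a nonempty finite set of primes, and let $L_p$, $p\in P$, be
admissible functions on $\{1,\dots,M\}$. Let $L_0$ be admissible with
$L_0\ge L_p$ for all $p\in P$, for example $L_0=\max_p L_p$. Then there is
a unicast instance such that, for all $n\le M$,
\[
\ell_p(n)=\begin{cases}L_p(n), & p\in P,\\ L_0(n), & p\notin P.\end{cases}
\]
\end{theorem}

The characteristics are separated by the following instances.

\begin{definition}[Subspace Instance]
For $N\ge 2M+1$, the messages of $\mathcal{S}(q,M,N)$ are the pairs
$(V,W)$ of subspaces of $\F_q^N$ with $\dim V=M$, $\dim W=M+1$ and
$V\cap W=0$. We put $(V',W')\to(V,W)$ if and only if $V'\subseteq W$.
\end{definition}

\begin{theorem}\label{th:gap}
Let $q$ be a power of a prime $p$ and let $M\ge1$. For all sufficiently
large $N$, the instance $\mathcal{S}(q,M,N)$ satisfies
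\begin{align*}
\ell_p(n)&=2n+1 &&\text{for } n\le M,\\
\ell_{p'}(n)&\ge 2n+q &&\text{for all primes } p'\ne p\text{ and all }n.
\end{align*}
If $M=1$, then $\ell_{p'}(1)=q+2$ for all $p'\ne p$.
\end{theorem}

The idea of the lower bound is as follows. If short codes existed in the
wrong characteristic for all $N$, they would have a limit. We attach to
each subspace a field generated by coefficients of the limit code, and
prove that the fields of distinct points are independent, even when the
points are collinear. A decoding vector has too few coordinates to depend
on $q+1$ independent fields. This forces it to cancel a message that it
was meant to recover.

Several ingredients have well-known models. The limit is an exchangeable
array in the spirit of \cite{A81}. Lemma~\ref{lem:sum} is modeled on the
group configuration method \cite{EH91}, although it constructs no group,
and it linearizes by derivations as in \cite{I71}. The induction in
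Lemma~\ref{lem:indep} imitates the proof that weak mixing implies weak
mixing of all orders \cite{F77}.

\subsection{Systems of Fields}

Throughout this subsection, $B$ is an infinite-dimensional vector space
over $\F_q$, where $q$ is a power of $p$, and $E$ is a field of
characteristic different from $p$.

\begin{definition}[Field System]
A field system assigns a subfield $\K(X)\subseteq E$ to each
finite-dimensional subspace $X\subseteq B$, so that:
\begin{enumerate}
\item[(F1)] if $Y\subseteq X$, then $\K(X)$ is a regular extension of
$\K(Y)$;
\item[(F2)] if $X_1,\dots,X_t\subseteq X$ with $t\ge1$, and $X\cap T=0$,
then
\[
\K(X)\perp_{\Lambda}\prod_i\K(X_i+T),\quad\text{where }
\Lambda=\prod_i\K(X_i).
\]
\end{enumerate}
\end{definition}

For vectors $x,y,\dots$ we write $\K(x,y,\dots)$ for the field of their
span, and we put $k=\K(0)$. Applying (F2) with $X_1=X\cap Y$, and with $T$
a complement of $X\cap Y$ in $Y$, gives
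\begin{equation}\label{eq:mod}
\K(X)\perp_{\K(X\cap Y)}\K(Y).
\end{equation}
For a fixed finite-dimensional $X_0$, the assignment $X/X_0\mapsto\K(X)$
is a field system on $B/X_0$. We call it the \emph{contraction} by $X_0$.

\begin{lemma}\label{lem:sum}
If $e_1,e_2\in B$ are linearly independent, then
$\K(e_1+e_2)\cap\K(e_1)\K(e_2)=k$.
\end{lemma}

\begin{proof}
Put $z=e_1+e_2$, and suppose that the intersection contains some
$c\notin k$. Choose $a_1,a_2,a_3\in B$ so that $e_1,e_2,a_1,a_2,a_3$ are
independent. Let $\Pi$ be the span of $a_1,a_2,a_3$ over the prime field
$\F_p$. Vectors of $\Pi$ that are independent over $\F_p$ are independent
over $\F_q$, even modulo $\langle e_1,e_2\rangle$. We use $c$ to represent
the projective plane of $\Pi$ by subspaces over a subfield of $E$.

\emph{Step 1: a finitely generated field for each vector.}
Let $0\ne x\in\Pi$, and put $y=z-x$ and $s=x-e_1$. The vectors $x,y,s$ are
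independent, with $e_1=x-s$ and $e_2=y+s$. So $c$ lies both in $\K(x,y)$
and in $\K(x,s)\K(y,s)$. By (F2) and (L1), $c\in\K(x)\K(y)$.

We can therefore write $c=\sum_j\alpha_jb_j/\sum_j\beta_jb_j$, where
$\alpha_j,\beta_j\in\K(x)$ and the $b_j\in\K(y)$ are linearly independent
over $\K(x)$. The family of all $b_j$ and $cb_j$ is dependent over
$\K(x)$. Choose a circuit $C_x$ over $\K(x)$ in this family, and let
$D_x\subseteq\K(x)$ be generated over $k$ by its coefficients. Since the
$b_j$ are independent, the relation of $C_x$ can be solved for $c$. Hence
\begin{equation}\label{eq:cin}
c\in D_x\,\K(z-x).
\end{equation}
If $D_x=k$, then $c\in\K(z-x)\cap\K(z)=k$, which is false. By (F1) and
(L3), $D_x$ has positive transcendence degree over $k$.

\emph{Step 2: the fields respect addition.}
Let $x,x'\in\Pi$ be independent, and now put $y=z-x$ and $s=x-x'$. Again
$x,y,s$ are independent. The family $C_x$ lies in $\K(x,y)$. By
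\eqref{eq:mod} and (L4) it is a circuit over $\K(x,s)$, with the same
coefficients.

Let $D=D_{x'}\K(s)$, so that $\K(s)\subseteq D\subseteq\K(x,s)$. By
\eqref{eq:mod} and (L2), $\K(x,s)\perp_D D\,\K(y,s)$. Since $z-x'=y+s$,
applying \eqref{eq:cin} to $x'$ gives $c\in D\,\K(y,s)$. Thus all of $C_x$
lies in $D\,\K(y,s)$, and by (L4) its coefficients lie in $D$. We have
shown that
\[
D_x\subseteq D_{x'}\,\K(x-x').
\]
For independent $v,v'\in\Pi$, two applications of this inclusion give
\begin{equation}\label{eq:add}
D_{v+v'}\subseteq D_v\K(v')\cap\K(v)D_{v'}=D_vD_{v'} .
\end{equation}
The equality follows from $\K(v)\perp_k\K(v')$ by using (L2) on each side
and then (L1).

\emph{Step 3: linearization.}
For $0\ne x\in\Pi$, let $G_x\subseteq\K(x)$ be the compositum of the
fields $D_{\lambda x}$ with $\lambda\in\F_p^\times$. It is finitely
generated over $k$. By \eqref{eq:add}, $G_v\subseteq G_xG_{x'}$ for every
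nonzero $v$ in the $\F_p$-span of $x$ and $x'$. So for every basis
$x,x',x''$ of $\Pi$, the compositum $G_xG_{x'}G_{x''}$ is the same field
$G$. By \eqref{eq:mod}, $G$ is the fraction field of
$G_x\otimes_kG_{x'}\otimes_kG_{x''}$.

Let $\Omega=\Omega_{G/k}$ be the $G$-vector space of K\"ahler
differentials, and let $\Omega_x$ be the span of $\{dg:g\in G_x\}$.
Differentials commute with localization and turn tensor products into
direct sums. For a finitely generated field extension, their dimension is
at least the transcendence degree \cite[Ch.~16]{E95}. Consequently:
\begin{itemize}
\item $\Omega_x\cong G\otimes_{G_x}\Omega_{G_x/k}$ is nonzero;
\item $\Omega=\Omega_x\oplus\Omega_{x'}\oplus\Omega_{x''}$ for every basis
$x,x',x''$ of $\Pi$;
\item $\Omega_v\subseteq\Omega_x+\Omega_{x'}$ if $v$ is in the span of $x$
and $x'$.
\end{itemize}

\emph{Step 4: von Staudt's addition.}
Write $\Omega_i=\Omega_{a_i}$, and use coordinates in
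$\Omega_1\oplus\Omega_2\oplus\Omega_3$. By the three properties above,
$\Omega_{a_1+ja_2}$ is the graph of a linear map
$\phi_j:\Omega_1\to\Omega_2$, with $\phi_0=\phi_p=0$. Likewise
$\Omega_{a_1+a_3}$ and $\Omega_{a_2+a_3}$ are the graphs of injective maps
$\psi:\Omega_1\to\Omega_3$ and $\chi:\Omega_3\to\Omega_2$.

The space $\Omega_{a_1+ja_2+a_3}$ is a complement of
$\Omega_2\oplus\Omega_3$. It lies in $\Omega_{a_1+ja_2}+\Omega_3$ and in
$\Omega_{a_1+a_3}+\Omega_2$, so it equals
$\{(\omega,\phi_j\omega,\psi\omega):\omega\in\Omega_1\}$. The inclusion
\[
\Omega_{a_1+(j+1)a_2+a_3}\subseteq\Omega_{a_1+ja_2}+\Omega_{a_2+a_3}
\]
now gives $\phi_{j+1}=\phi_j+\chi\psi$. Hence $0=\phi_p=p\,\chi\psi$. This
is impossible, since $\chi\psi$ is injective, $\Omega_1\ne0$, and $p\ne0$
in $E$.
\end{proof}

\begin{lemma}\label{lem:indep}
If $z_0,\dots,z_t$ span distinct one-dimensional subspaces of $B$, then
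$\K(z_0)\perp_k\K(z_1)\cdots\K(z_t)$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_t$ be independent vectors with span $X$ and sum $z$. Put
$Y_i=\langle e_j:j\ne i\rangle$ and $\Lambda=\prod_i\K(Y_i)$. We first
prove, by induction on $t$ and for all field systems, that
\begin{equation}\label{eq:cube}
\K(z)\perp_k\Lambda .
\end{equation}
For $t=1$ we have $\Lambda=k$, so let $t\ge2$.

\emph{Step 1: $\K(z)\cap\Lambda=k$.}
Let $c$ lie in this intersection. Put $z'=z-e_t$,
$Q=\prod_{i<t}\K(Y_i)$ and $Q_0=\prod_{i<t}\K(Y_i\cap Y_t)$. Apply (F2) to
the subspaces $\langle z'\rangle$ and $Y_i\cap Y_t$ ($i<t$) of $Y_t$, with
$T=\langle e_t\rangle$. This gives
\[
\K(Y_t)\perp_{\K(z')Q_0}\K(z',e_t)\,Q .
\]
By (L2), $\Lambda=\K(Y_t)Q$ and $\K(z',e_t)Q$ are linearly disjoint over
$\K(z')Q$. Both contain $c$, so $c\in\K(z')Q$.

The induction hypothesis, applied to the contraction by
$\langle e_t\rangle$, gives $\K(z',e_t)\perp_{\K(e_t)}Q$. By (L2),
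$\K(z',e_t)$ and $\K(z')Q$ are linearly disjoint over $\K(z')\K(e_t)$.
Both contain $c$, so $c\in\K(z')\K(e_t)$. Lemma~\ref{lem:sum} now gives
$c\in k$.

\emph{Step 2: linear disjointness.}
Choose $s_1,\dots,s_t$ with sum zero that span a space $T$ of dimension
$t-1$ with $T\cap X=0$. Define $X'$, $Y_i'$ and $\Lambda'$ from the
vectors $e_i'=e_i+s_i$ in the same way as $X$, $Y_i$ and $\Lambda$. Then
$X'\cap T=0$, $X\cap X'=\langle z\rangle$ and $Y_i'+T=Y_i+T$.

Consider a family in $\K(z)$ that is a circuit over $\Lambda$. By (F2) for
$X$ and (L4), it is a circuit over $\prod_i\K(Y_i+T)$. By (F2) for $X'$
and (L4), it is then a circuit over $\Lambda'$. The coefficients are the
same each time, so they lie in
\[
\Lambda\cap\Lambda'\subseteq\K(X)\cap\K(X')=\K(z).
\]
By Step 1 they lie in $k$. This proves \eqref{eq:cube}.

\emph{Step 3: arbitrary points.}
For $1\le i\le t$, choose a linear functional $f_i$ on
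$\langle z_0,\dots,z_t\rangle$ with $f_i(z_0)=1$ and $f_i(z_i)=0$. Adjoin
new independent vectors $e_1,\dots,e_t$, and extend the functionals by
$f_i(e_j)=\delta_{ij}$. Let $X_0$ be their common kernel. Modulo $X_0$ we
have $z_0=\sum_j e_j$ and $\ker f_i=\langle e_j:j\ne i\rangle$. Applying
\eqref{eq:cube} to the contraction by $X_0$ gives
\[
\K(X_0+\langle z_0\rangle)\perp_{\K(X_0)}\prod_i\K(\ker f_i).
\]
Since $z_i\in\ker f_i$, a family in $\K(z_0)$ that is dependent over
$\K(z_1)\cdots\K(z_t)$ is dependent over $\K(X_0)$. Since $z_0\notin X_0$,
\eqref{eq:mod} shows that it is dependent over $k$.
\end{proof}

\subsection{The Lower Bound}

In this subsection $V$ and $W$ denote subspaces of dimensions $M$ and
$M+1$, respectively.

\begin{proposition}\label{prop:pattern}
Let $q$ be a power of $p$, and let $N$ be sufficiently large in terms of
$q$ and $M$. If $K$ is a field of characteristic different from $p$, there
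are no vectors $u_V,w_W\in K^{q+1}$, indexed by all
$V,W\subseteq\F_q^N$, such that
\begin{equation}\label{eq:pattern}
\begin{aligned}
u_V\cdot w_W&=0 &&\text{if } V\subseteq W,\\
u_V\cdot w_W&\ne0 &&\text{if } V\cap W=0.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
A solution for $N$ restricts to a solution for every smaller $N$. So
suppose, for a contradiction, that for every $N$ there is a solution over
some field $K_N$ of characteristic different from $p$.

\emph{Step 1: a random limit.}
Let $A=\bigcup_N\F_q^N$. Let $R$ be the polynomial ring over $\mathbb{Z}$
with a vector $\xi_V$ of $q+1$ variables for each $V\subseteq A$, and a
vector $\eta_W$ of $q+1$ variables for each $W\subseteq A$. The ring $R$
is countable. Its prime ideals form a closed subset of the compact
metrizable space $\{0,1\}^R$.

A \emph{condition} on a prime ideal $\pp$ is a finite Boolean combination
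of statements $f\in\pp$. It \emph{lives in} a finite-dimensional subspace
$H$ if all its variables are indexed by subspaces of $H$. An injective
linear map $\sigma:H\to A$ turns such a condition $\mathcal{C}$ into a
condition $\sigma\mathcal{C}$, by replacing $\xi_V,\eta_W$ with
$\xi_{\sigma V},\eta_{\sigma W}$.

Choose $g\in GL_N(\F_q)$ uniformly at random. Map $R$ to $K_N$ by
$\xi_V\mapsto u_{gV}$ and $\eta_W\mapsto w_{gW}$ for $V,W\subseteq\F_q^N$,
sending the other variables to zero. The kernel is a random prime ideal.
Along a subsequence of $N$, its distribution converges weakly to that of a
random prime ideal $\pp$. Conditions define clopen sets, so their
probabilities converge. Each $\sigma$ extends to an element of
$GL_N(\F_q)$ for all large $N$. Therefore $\mathcal{C}$ and
$\sigma\mathcal{C}$ have the same probability in the limit. Also, almost
surely, the integer $p$ is not in $\pp$, and the images of $\xi_V,\eta_W$
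in $R/\pp$ satisfy \eqref{eq:pattern}.

\emph{Step 2: recurrence.}
Write $A=A_0\oplus B$ with both summands infinite-dimensional. We claim
that, almost surely, $\pp$ has the following property.
\begin{enumerate}
\item[($*$)] If $H\cap T=0$ and $\pp$ satisfies a condition $\mathcal{C}$
living in $H+T$, then $\pp$ satisfies $\sigma\mathcal{C}$ for some
injective $\sigma$ that is the identity on $H$ and maps $T$ into $A_0$.
\end{enumerate}
There are countably many choices of $H,T,\mathcal{C}$, so fix one. Let
$\sigma_0$ be the identity. Choose $\sigma_1,\sigma_2,\dots$ of the
required form so that the sum $H+\sigma_0T+\sigma_1T+\cdots$ is direct.
For $0\le j\le m$, consider the event that $\sigma_j\mathcal{C}$ is the
only one of $\sigma_0\mathcal{C},\dots,\sigma_m\mathcal{C}$ that holds.
These $m+1$ events are disjoint. They have equal probability, since linear
maps fixing $H$ permute the spaces $\sigma_jT$. So ($*$) fails for
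$H,T,\mathcal{C}$ with probability at most $1/(m+1)$, for every $m$. This
proves the claim.

Fix a prime ideal $\pp$ with all these almost sure properties. Let $E$ be
the fraction field of $R/\pp$; its characteristic is not $p$. From now on,
$u_V$ and $w_W$ denote the images of $\xi_V$ and $\eta_W$ in $E^{q+1}$.

\emph{Step 3: a field system.}
For finite-dimensional $X\subseteq B$, let $\K(X)$ be the field generated
by the coordinates of all $u_V$ and $w_W$ with $V,W\subseteq A_0+X$.

To verify (F2), take a relation $\sum_jc_ja_j=0$ with $a_j\in\K(X)$,
$c_j\in\prod_i\K(X_i+T)$ and $c_1\ne0$. Write each element as a quotient
of polynomials in the generators of the field to which it belongs. The
relation, together with the nonvanishing of $c_1$ and of the denominators,
is a condition living in $H_0+X+T$ for some finite-dimensional
$H_0\subseteq A_0$. Apply ($*$) with $H=H_0+X$. The map $\sigma$ leaves
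the $a_j$ unchanged, and it sends $H_0+X_i+T$ into $A_0+X_i$. We obtain a
nontrivial relation among the $a_j$ over $\prod_i\K(X_i)$, as required.

To verify (F1), write $X=Y\oplus T$. The same argument shows that a finite
system of polynomial equations and inequations over $\K(Y)$ that is
solvable in $\K(X)$ is solvable in $\K(Y)$. Let $k'$ be a finite extension
of $\K(Y)$. Written in a basis of $k'$, two nonzero elements of
$\K(X)\otimes_{\K(Y)}k'$ with product zero would solve such a system. They
would then yield zero divisors in the field $k'$. So the extension is
regular.

\emph{Step 4: a subspace independent of the decoding vector.}
Fix $W\subseteq B$. By \eqref{eq:pattern}, $w_W\ne0$. Divide $w_W$ by one
of its nonzero coordinates and call the result $w$. The transcendence
degree $\tau$ of $w$ over $k=\K(0)$ is at most $q$.

We construct $0=X_0\subset X_1\subset\dots\subset X_M\subset W$, with
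$\dim X_i=i$, such that $w$ has transcendence degree $\tau$ over each
$\K(X_i)$. Suppose that $X_i$ has been chosen and $i<M$. Since
$\dim W/X_i\ge2$, there are $q+1$ distinct subspaces $Z_0,\dots,Z_q$ of
dimension $i+1$ between $X_i$ and $W$. Apply Lemma~\ref{lem:indep} to the
contraction by $X_i$. It shows that the fields $\K(Z_0),\dots,\K(Z_q)$ are
jointly algebraically independent over $\K(X_i)$.

Suppose that the transcendence degree of $w$ drops over every $\K(Z_j)$.
Then each $\K(Z_j)$ contains a finite tuple, of size $m_j$ say, that is
algebraically independent over $\K(X_i)$ but not over $\K(X_i)(w)$. The
union of these tuples has transcendence degree $\sum_jm_j$ over $\K(X_i)$.
Adjoining $w$ first shows that
\[
\sum_{j=0}^q m_j\le\tau+\sum_{j=0}^q(m_j-1).
\]
This contradicts $\tau\le q$. So some $Z_j$ can serve as $X_{i+1}$.

\emph{Step 5: the contradiction.}
Put $V=X_M$. The fields $\K(V)$ and $k(w)$ are algebraically independent
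over $k$, so (F1) and (L3) give $\K(V)\perp_kk(w)$. Write
$w=\sum_j\beta_jc_j$, where $c_j\in k^{q+1}$ and the $\beta_j\in k(w)$ are
linearly independent over $k$. Since $V\subseteq W$, we have
$\sum_j\beta_j(u_V\cdot c_j)=0$. Hence $u_V\cdot c_j=0$ for every $j$.

These equations form a condition living in $H+V$, where $H\subseteq A_0$
contains the indices of the generators that occur in the $c_j$. By ($*$)
with $T=V$, some $V'\subseteq A_0$ satisfies $u_{V'}\cdot c_j=0$ for every
$j$. Then $u_{V'}\cdot w_W=0$, although $V'\cap W=0$. This contradicts
\eqref{eq:pattern}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Suppose that there is a scalar code of length $q+1$ over $\Fb_{p'}$, with
$p'\ne p$; a shorter code can be padded with zeros. Put
$f(V)=\sum_WU_{(V,W)}$ and $g(W)=\sum_{V\subseteq W}f(V)$. By
\eqref{eq:code}, $f(V)\not\subseteq g(W)$ whenever $V\cap W=0$. The field
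is infinite, so we can choose $u_V\in f(V)$ outside all these spaces
$g(W)$. We can then choose $w_W$ orthogonal to $g(W)$ but to no $u_V$ with
$V\cap W=0$. For large $N$ this contradicts
Proposition~\ref{prop:pattern}. Thus $\ell_{p'}(1)\ge q+2$.

In particular, case (c) of Lemma~\ref{lem:nec} holds. It gives
$\ell_{p'}(n)\ge2n+q$ and $\ell_p(n)\ge2n+1$ for all $n$.

In characteristic $p$, extend scalars to $\Fb_p$. A generic linear map
$\theta:\Fb_p^{\,N}\to\Fb_p^{\,2M+1}$ is injective on each of the finitely
many spaces $V\oplus W$. Put $U_{(V,W)}=\theta(V)$. The interference at
$(V,W)$ lies in $\theta(W)$, so this is a code. Hence
$\ell_p(M)\le2M+1$, and $\ell_p(n)\le2n+1$ for $n\le M$ because the excess
is nondecreasing.

Finally, let $M=1$. Assign to the points $V$ vectors in
$\Fb_{p'}^{\,q+2}$, any $q+2$ of which are independent. Each line $W$ has
$q+1$ points, so this gives a scalar code of length $q+2$.
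\end{proof}

\subsection{Combining Instances}

We next need instances whose optimal length is a given admissible function
in every characteristic. The construction is suggested by Kneser graphs
\cite{S76} and by the index codes obtained from local colorings
\cite{SDL13}.

\begin{definition}[Set Instance]
Let $L$ be admissible on $\{1,\dots,M\}$ with excess $d$, and let
$S_1,\dots,S_M$ be disjoint sets of size $N\ge L(M)$. The \emph{type} of
$X\subseteq\bigcup_iS_i$ is $(|X\cap S_i|)_{i\le M}$. The messages of
$\mathcal{T}(L,N)$ are the pairs $(V,W)$ of disjoint sets of types
$(i)_{i\le M}$ and $(i+d(i))_{i\le M}$, respectively. We put
$(V',W')\to(V,W)$ if and only if $V'\subseteq W$.
\end{definition}

\begin{lemma}\label{lem:row}
For all sufficiently large $N$, the instance $\mathcal{T}(L,N)$ has
$\ell_p(n)=L(n)$ for all $p$ and all $n\le M$.
\end{lemma}

\begin{proof}
For the upper bound, assign vectors in general position in
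$\Fb_p^{\,L(n)}$ to the elements of $S_n$. Let $U_{(V,W)}$ be spanned by
the vectors of $V\cap S_n$. This is a code, since $(V\cup W)\cap S_n$ has
exactly $L(n)$ elements.

Now suppose that a code of block length $n\le M$ has length $\ell<L(n)$.
Let $g(X)$ be the sum of all $U_{(V,W)}$ with $V\subseteq X$, so that
$U_{(V,W)}\cap g(W)=0$. Let $\mathcal{B}$ be the set of types $\kappa$
with $i\le\kappa_i\le i+d(i)$ for all $i$. Apply (R1) once for each type
in $\mathcal{B}$, coloring $X$ by $\dim g(X)<L(M)$. We obtain a set $S'$
of type $(2i+d(i))_i$ and a function $\rho$ such that
$\dim g(X)=\rho(\kappa)$ for all $X\subseteq S'$ of type
$\kappa\in\mathcal{B}$. Let $\delta_i(\kappa)$ be the least value of
$|\rho(\kappa')-\rho(\kappa)|$ over the one or two types
$\kappa'\in\mathcal{B}$ obtained by changing $\kappa_i$ by one.

Fix $X\subseteq S'$ of type $\kappa\in\mathcal{B}$. Choose $V\subseteq X$
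of type $(i)_i$, and put $W=S'\setminus V$. Replace the elements of $V$,
one at a time, by distinct elements of $S'\setminus X$ from the same part
$S_i$. This leads through sets of type $\kappa$ to a set $Y\subseteq W$.

The quantity $\Delta(X',X'')=\dim\big((g(X')+g(X''))/g(X'')\big)$
satisfies the triangle inequality. If $X'$ and $X''$ are consecutive sets
that differ in $S_i$, then $\Delta(X',X'')\le\delta_i(\kappa)$. This is
because $g(X')$ and $g(X'')$ both lie between $g(X'\cap X'')$ and
$g(X'\cup X'')$. On the other hand $\Delta(X,Y)\ge n$, since $U_{(V,W)}$
lies in $g(X)$ and meets $g(Y)$ trivially. Hence
$\sum_i i\,\delta_i(\kappa)\ge n$. Take $\delta_i(\kappa)$ parts of size
$i$ for each $i$, and shrink or delete parts until their sum is $n$.
Monotonicity and subadditivity of $d$ then give
\begin{equation}\label{eq:local}
\sum_i d(i)\,\delta_i(\kappa)\ge d(n)
\quad\text{for all }\kappa\in\mathcal{B}.
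\end{equation}

Fix $V_0\subseteq W_0\subseteq S'$ of the least and the greatest type in
$\mathcal{B}$. Let $X_\tau$ consist of $V_0$ and of each element of
$W_0\setminus V_0$ independently with probability $\tau$. Put
$r(X)=\dim g(X)$. Differentiating, as in the Margulis--Russo formula
\cite{R81}, we get
\[
\frac{d}{d\tau}\,\mathbb{E}\,r(X_\tau)=
\mathbb{E}\!\!\sum_{e\in W_0\setminus V_0}\!\!
\big(r(X_\tau\cup\{e\})-r(X_\tau\setminus\{e\})\big).
\]
The sum has $d(i)$ terms with $e\in S_i$. Each of them is at least
$\delta_i(\kappa)$, where $\kappa$ is the type of $X_\tau$. By
\eqref{eq:local} the derivative is at least $d(n)$, so
$r(W_0)-r(V_0)\ge d(n)$. But $r(V_0)\ge n$ and $r(W_0)\le\ell-n$. Thus
$\ell\ge L(n)$, a contradiction.
\end{proof}

The next lemma is a partial converse to \eqref{eq:produp}. Its proof
resembles Hajnal's argument on products with a graph of infinite chromatic
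number \cite{Ha85}.

\begin{lemma}\label{lem:prod}
Let $\I(N)$ denote either $\mathcal{S}(q,M,N)$ or $\mathcal{T}(L,N)$, and
let $\J$ be a unicast instance. For every $N$ there is $N'\ge N$ such
that, for all $p$ and $n$,
\[
\ell_p(\I(N')\times\J,n)\ge\min\big(\ell_p(\I(N),n),\ \ell_p(\J,1)\big).
\]
\end{lemma}

\begin{proof}
Consider a code for the product. For a message $y$ of $\J$, let $f_y(W)$
be the sum of all $U_{((V',W'),y)}$ with $V'\subseteq W$. The interference
at $((V,W),y)$ spans $g_y(W)=\sum_{y'\to y}f_{y'}(W)$. Color $W$ by the
set $\{y:f_y(W)\subseteq g_y(W)\}$. The number of colors depends only on
$\J$. By (R1) or (R2), for large $N'$ there is a copy of $\I(N)$ in which
every $W$ has the same color.

If this color contains some $y$, then the spaces $U_{((V,W),y)}$ form a
code for the copy of $\I(N)$, since the interference at $(V,W)$ lies in
$f_y(W)\subseteq g_y(W)$. If the color is empty, fix one $W$ in the copy
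and choose $v_y\in f_y(W)\setminus g_y(W)$ for each $y$. Then
$v_{y'}\in g_y(W)$ whenever $y'\to y$, so the $v_y$ give a scalar code for
$\J$. In both cases the length is that of the original code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each $r\in P$, choose a power $q_r$ of $r$ with $q_r\ge L_0(M)$. For
each $a\in P\cup\{0\}$, put
\[
\I_a=\mathcal{T}(L_a,N_a)\times
\prod_{r\in P\setminus\{a\}}\mathcal{S}(q_r,M,N_{a,r}).
\]
The sizes are chosen one at a time, from the last factor to the first.
Each is taken large enough for Theorem~\ref{th:gap} or
Lemma~\ref{lem:row}, and is then increased by Lemma~\ref{lem:prod}, with
$\J$ the product of the factors to its right, if there are any.

Let $n\le M$. If $p\notin P\setminus\{a\}$, every subspace factor has
scalar length at least $L_0(M)$ in characteristic $p$. By
Lemma~\ref{lem:prod}, so does their product. Since $L_0(M)\ge L_a(n)$,
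Lemmas~\ref{lem:row} and~\ref{lem:prod} together with \eqref{eq:produp}
give $\ell_p(\I_a,n)=L_a(n)$. If $p\in P\setminus\{a\}$, then
Theorem~\ref{th:gap} and \eqref{eq:produp} give
$\ell_p(\I_a,n)\le2n+1\le L_p(n)$.

Take the join of all the $\I_a$. Its optimal length is
$\max_a\ell_p(\I_a,n)$. This equals $L_p(n)$ for $p\in P$ and $L_0(n)$ for
$p\notin P$.
\end{proof}

\section{Applications}

\subsection{Block Encoding over the Best Field}

Let $\ell_{\min}(n)=\min_p\ell_p(n)$ be the length of the best linear code
of block length $n$ over all finite fields. Codes over different
characteristics have no linear direct sum, so $\ell_{\min}$ need not be
subadditive. Das and Rai \cite{DR19} found such behavior in networks. On a
finite range, only the inequalities obtained by repeating and shortening a
single code survive.

\begin{corollary}
An integer function $L$ on $\{1,\dots,M\}$ agrees with $\ell_{\min}$ for
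some instance if and only if $L(n)\equiv n$, or $L(n)\equiv2n$, or
$d(n)=L(n)-2n$ is positive and
\[
d(m)\le\lceil m/n\rceil\,d(n)\quad\text{for all }m,n\le M.
\]
\end{corollary}

\begin{proof}
For necessity, apply Lemma~\ref{lem:nec} to a prime that attains
$\ell_{\min}(n)$. Conversely, choose distinct primes $p_1,\dots,p_M$. The
functions $L_{p_n}(m)=2m+\lceil m/n\rceil d(n)$ are admissible, and their
minimum is $L$. Theorem~\ref{th:main} realizes them, and no other
characteristic does better.
\end{proof}

For example, some instance has
$(\ell_{\min}(1),\dots,\ell_{\min}(5))=(4,6,9,12,16)$. It has linear codes
of rate three at block lengths two, three and four, but none at block
length five over any finite field.

\subsection{Network Coding}

In a $(k,n)$ linear solution of a network, messages have $k$ symbols and
every edge carries $n\ge1$ symbols. Consider an acyclic network in which
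each terminal is reachable from the sources that it demands. Let
$\nu_p(k)$ be the least $n$ for which there is a $(k,n)$ linear solution
over a finite field of characteristic $p$. Each $\nu_p$ is nondecreasing
and subadditive. It was known that the achievability of a single rate can
be confined to a given finite or cofinite set of characteristics
\cite{DR17}. For finitely many $k$ and $p$, the whole table can be
prescribed.

\begin{corollary}
Let $P$ be a nonempty finite set of primes. For $p\in P$, let $h_p$ be a
positive, nondecreasing and subadditive integer function on
$\{1,\dots,M\}$. Then some acyclic network has $\nu_p(k)=h_p(k)$ for all
$p\in P$ and $k\le M$.
\end{corollary}

\begin{proof}
Put $a=2M\max_ph_p(M)$ and $b=a+2M$. Apply Theorem~\ref{th:main} to
$L_p(k)=2k+a\,h_p(k)$, and turn the instance into a network in the usual
way \cite{ESG10}. Each source has $M$ parallel edges to the server and to
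each client that holds its message. The server has $b$ parallel edges to a
relay, and the relay has $b$ parallel edges to each client. For $k\le M$,
a $(k,n)$ linear solution in characteristic $p\in P$ exists if and only if
$L_p(k)\le bn$. Since $b\,h_p(k)-L_p(k)=2Mh_p(k)-2k$ lies in $[0,b)$, the
least such $n$ is $h_p(k)$.
\end{proof}

\subsection{Zero Patterns of Projective Planes}

A projective plane of characteristic $p$ has no representation by vectors
in another characteristic. This classical fact concerns matrices of rank
three. For the plane over $\Fb_p$ it extends to every finite rank.

\begin{corollary}
Consider a matrix over a field of characteristic different from $p$, whose
rows and columns are indexed by the points and lines of the projective
plane over $\Fb_p$. If its zero entries are exactly the incident pairs,
then its rank is infinite.
\end{corollary}

\begin{proof}
Otherwise the rank is at most $q+1$ for some power $q$ of $p$. For $M=1$,
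the map $\theta$ in the proof of Theorem~\ref{th:gap} sends the points and
lines of the projective space of $\F_q^N$ into the plane, preserving
incidence and non-incidence. Factoring the matrix gives vectors that
satisfy \eqref{eq:pattern} for every $N$, contrary to
Proposition~\ref{prop:pattern}.
\end{proof}

For real and complex matrices this already follows from Forster's bound on
sign rank \cite{F02}, applied to the squared absolute values of the
entries minus a small constant. That argument is analytic and does not
apply in positive characteristic.

\section{Conclusion}

We characterized the optimal lengths of linear index codes for finitely
many block lengths and characteristics, with the field chosen freely
within each characteristic. A code of rate two exists in all
characteristics or in none. Once the optimum exceeds this by a single
transmission, the lengths in the other characteristics can be arbitrarily
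large on any given finite range of block lengths.

Several questions remain. Our proof gives no explicit value of $N$ in
Theorem~\ref{th:gap}, and it does not determine the rates as the block
length tends to infinity or over a fixed small field. Also,
Theorem~\ref{th:main} requires the characteristics outside $P$ to be no
better than those inside it. We do not know whether this requirement can
be removed.

\end{document}
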